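# Counting Hadamard and Normal Matrices by a Thresholded Gram–Schmidt Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonality is a severe constraint on a matrix with entries $\pm1$. However, the best bound known to us for the number of $n\times n$ Hadamard matrices is $2^{(1-c)n^2/2}$, for a small constant $c$. We prove the bound $2^{O(n^2/\log n)}$. The same argument proves the conjecture of Deneanu and Vu that a random sign matrix is normal with probability $2^{-(1/2+o(1))n^2}$, and extends it to every finitely supported real entry distribution. The proof has two ingredients. First, a **threshold** splits the lattice of directions available to the next vector into two orthogonal blocks. Second, a **decomposition theorem** shows that both blocks are cheap to describe, except at $o(n)$ steps where a potential drops sharply.

## 1 Introduction

A Hadamard matrix is a square matrix with entries $\pm1$ and pairwise orthogonal columns. Such matrices are basic objects in design theory, coding and signal processing, yet little is known about their number $H(n)$.

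The elementary bound exposes the columns in order. The $k$-th column lies in a subspace of dimension $n-k+1$, which contains at most $2^{n-k+1}$ sign vectors [1]. Hence $H(n)\le 2^{n(n+1)/2}$. Ferber, Jain and Zhao [2] used a Halász-type anti-concentration inequality to improve this to $2^{(1-c)n^2/2}$. The expected bound is $2^{O(n\log n)}$, but to our knowledge even $H(n)=2^{o(n^2)}$ has remained open.

The same difficulty arises for normal matrices. Let $\nu_n$ be the probability that a uniformly random $n\times n$ sign matrix $M$ satisfies $MM^\top=M^\top M$. Deneanu and Vu [3] proved
$$2^{-(0.5+o(1))n^2}\le \nu_n\le 2^{-(0.302+o(1))n^2}.$$
The lower bound comes from symmetric matrices, and they conjectured that it is sharp. The upper exponent was improved slightly in [2].

Heuristically, each orthogonality relation should cost a factor of order $\sqrt n$. Structured choices defeat this heuristic: every vector $(u,u)$ is orthogonal to every vector $(v,-v)$. A proof must handle all such structures without being able to list them.

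Our plan has parallels with the work of Cheng and Hu [4] on orthogonal sparse PCA. They extract components one at a time, impose the earlier components on the next through Gram–Schmidt, and use a threshold to split the problem into orthogonal blocks that are treated separately. They also observe that individual variances depend on the path taken, while the total does not. Our setting is counting. In place of covariance entries, we threshold the Gram–Schmidt lengths of the lattice of integer vectors orthogonal to the earlier ones. In place of total variance, we use a potential whose total decrease is bounded along every path.

The resulting split is a cut in the canonical filtration of Stuhler [5] and Grayson [6]. To count points in each block, we use the reverse Minkowski theory of Regev and Stephens-Davidowitz [7], who proved a conjecture of Dadush.

The paper makes three **contributions**.

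1. **A subquadratic exponent for Hadamard matrices (Section 6.1).** We prove $H(n)\le 2^{O(n^2/\log n)}$. The bound holds for any prescribed inner products over any fixed finite alphabet, and in that generality it is sharp.

2. **The Deneanu–Vu conjecture (Section 6.2).** For every finitely supported real entry distribution, the probabilities of being normal and of being symmetric agree up to a factor $e^{O(n^2/\log n)}$. For uniform signs, a separate argument reduces this factor to $2^{O(n)}$.

3. **A decomposition theorem for bilinear constraints (Sections 3–5).** Both results follow from one estimate for integer vectors with prescribed bilinear products.

## 2 Notation

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. Subscripts show what they depend on.

A lattice $\Lambda$ is a discrete subgroup of a Euclidean space, not necessarily of full rank. Its determinant is the product of the Gram–Schmidt lengths $\|b_i^*\|$ of any basis, with $\det\{0\}=1$. The dual $\Lambda^*$ is taken inside $\operatorname{span}\Lambda$.

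A sublattice $E$ is *primitive* if $E=\Lambda\cap\operatorname{span}E$. In that case $\Lambda/E$ denotes the orthogonal projection of $\Lambda$ onto $E^\perp$, and
$$\det(\Lambda/E)=\frac{\det\Lambda}{\det E},\qquad (\Lambda/E)^*=\Lambda^*\cap E^\perp . \tag{1}$$
Every primitive sublattice of $\Lambda^*$ has the form $(\Lambda/E)^*$. Any two sublattices $E,E'$ satisfy [5, 6]
$$\det(E+E')\,\det(E\cap E')\le \det E\,\det E'. \tag{2}$$

We call a lattice *thin* if all its sublattices have determinant at least $1$. Distinct points of a thin lattice are at distance at least $1$. A thin lattice of determinant $1$ is *stable*.

## 3 Sequences with Prescribed Inner Products

Fix $K\ge1$ and $N\ge2$, and let $\Omega=\{x\in\mathbb Z^N:\|x\|\le K\sqrt N\}$. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, we have $|\Omega|\le(2e^{K^2})^N$.

**Definition 3.1.** A *system* of length $r\le N$ consists of at most $K$ matrices $J_a\in\mathbb Z^{N\times N}$, each of operator norm at most $K$, together with targets $g_{a,k,i}$ for $i<k\le r$. Each target may be any function of the *history* $h=(x_1,\dots,x_{k-1})$.

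- A vector $x\in\Omega$ is a *candidate* after $h$ if $x^\top J_ax_i=g_{a,k,i}(h)$ for all $a$ and all $i<k$.
- A sequence $x_1,\dots,x_r$ is a *solution* if each term is a candidate after its predecessors.
- A set $S\subseteq\Omega$ is *isotropic* if $(x-x')^\top J_a(x-x')=0$ for all $x,x'\in S$ and all $a$.

For the ordinary inner product, an isotropic set has at most one point. Our main estimate says that nearly all the freedom in choosing a solution lies within isotropic sets.

**Theorem 3.2.** *Let $x_1,\dots,x_r$ be random vectors in $\Omega$, not necessarily independent. Suppose that*
$$\mathbb P(x_k\in S\mid x_1,\dots,x_{k-1})\le\beta_k$$
*for every $k$, every history of positive probability and every isotropic set $S$. Then*
$$\mathbb P(x_1,\dots,x_r\text{ is a solution})\le \exp\Big(\frac{C_KN^2}{\log N}\Big)\prod_{k=1}^r\beta_k .$$

The proof is in Section 5. It starts from the fact that any two candidates after $h$ differ by an element of the lattice
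$$\Lambda(h)=\{d\in\mathbb Z^N: d^\top J_ax_i=0\text{ for all }a\text{ and all }i<k\}.$$
For a threshold $L\ge1$ and lattices $E\subseteq\Lambda\subseteq\mathbb Z^N$, define
$$v_L(E)=\operatorname{rank}E\cdot\log L-\log\det E,\qquad \Phi_L(\Lambda)=\max_{E\subseteq\Lambda}v_L(E).$$
Thus $v_L(E)=\sum_i\log(L/\|b_i^*\|)$ rewards Gram–Schmidt lengths below the threshold. The maximum exists because $(\det E)^2$ is a positive integer. Every maximizer is primitive in $\Lambda$.

**Proposition 3.3.** *For any sequence $x_1,\dots,x_r$ and any $L\ge1$, the drops*
$$\Phi_L(\Lambda(x_1,\dots,x_{k-1}))-\Phi_L(\Lambda(x_1,\dots,x_k)),\qquad 1\le k\le r,$$
*are nonnegative and sum to at most $N\log L$.*

*Proof.* The lattices decrease, so $\Phi_L$ does not increase. Taking $E=\{0\}$ gives $\Phi_L\ge0$. Since $\det E\ge1$ for every $E\subseteq\mathbb Z^N$, we also have $\Phi_L\le N\log L$. ∎

**Remark 3.4.** The elementary bound tracks only the rank of $\Lambda(h)$, which falls by one per column. The potential also records determinants. For a sign vector $x$, the lattice $\mathbb Z^N\cap x^\perp$ has determinant $\sqrt N$, which is the factor predicted by the heuristic.

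## 4 Decomposition Theorem for Thresholded Lattices

A maximizer $D$ of $v_L$ splits space into two orthogonal blocks, $\operatorname{span}D$ and $D^\perp$. The next theorem attaches a thin lattice to each block. It also shows that a constraint causing a small drop has a very special projection onto $\operatorname{span}D$.

**Theorem 4.1 (Two-block decomposition).** *Let $\Lambda\subseteq\mathbb Z^N$ be a lattice and $L\ge1$. Let $D$ maximize $v_L$ in $\Lambda$, and let $P$ be the orthogonal projector onto $\operatorname{span}D$.*

*(a) The lattice $L^{-1}(\Lambda/D)$ is thin.*

*(b) The lattice $LD^*$ is thin.*

*(c) Let $Y\subseteq\mathbb R^N$, and suppose that*
$$\Phi_{eL}(\Lambda)-\Phi_{eL}(\Lambda\cap Y^\perp)\le\Delta .$$
*Then $PY$ lies in a subspace spanned by at most $\Delta$ vectors of $LD^*$, each of norm at most $e^\Delta$.*

Thin lattices have few points in balls of radius much smaller than $\sqrt N$.

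**Proposition 4.2.** *Let $\Lambda$ be a thin lattice of rank at most $N$, and let $0<\delta\le1$. Every ball of radius $\delta\sqrt N$ contains at most $\exp(C\delta^{2/5}N)$ points of $\Lambda$.*

*Proofs.* Theorem 4.1 is proved in Appendix A.1, and Proposition 4.2 in Appendix A.2. The latter follows the argument of [7], with a theorem of Pisier as its convex-geometric input.

## 5 Counting via Thresholding and Block Decomposition

We now prove Theorem 3.2. Singletons are isotropic, so the probability in question is always at most $|\Omega|^r\prod_k\beta_k$. We may therefore assume that $N$ is large in terms of $K$. Put
$$\Delta=\tfrac14\log N,\qquad \ell_*=\lceil3\log\log N\rceil .$$

### 5.1 Labelling a candidate

> **Algorithm 1: Level and label**
>
> **Input:** a history $h$ and a candidate $x$.
>
> 1. The *level* of $x$ is the largest $\ell\in\{1,\dots,\ell_*\}$ such that $\Phi_{e^{\ell+1}}(\Lambda(h))-\Phi_{e^{\ell+1}}(\Lambda(h,x))\le\Delta$. If there is none, the level is $\ell=0$.
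> 2. If $\ell=0$, return the label $x$.
> 3. Otherwise put $L=e^\ell$. Choose a maximizer $D$ of $v_L$ in $\Lambda(h)$ by a rule that depends only on $h$ and $L$. Let $P$ project orthogonally onto $\operatorname{span}D$.
> 4. Return the label $\big((I-P)x,\ (PJ_ax)_a\big)$.

**Proposition 5.1.** *Fix $h$ and $\ell$. The candidates of level $\ell$ with a given label form an isotropic set. The number of labels at level $\ell$ is at most*
$$B_\ell=\exp\big(C_KNe^{-2\ell/5}\big).$$

*Proof.* **Isotropy.** This is clear for $\ell=0$. For $\ell\ge1$, let $x,x'$ have the same label and put $d=x-x'$. Then $d=Pd$ and $PJ_ad=0$, so $d^\top J_ad=d^\top PJ_ad=0$.

**Small levels.** If $e^\ell\le K$, the bound on $|\Omega|$ suffices. Assume from now on that $L=e^\ell>K$.

**The block $D^\perp$.** The candidates lie in one coset of $\Lambda(h)$. Hence the vectors $L^{-1}(I-P)x$ lie in one translate of $L^{-1}(\Lambda(h)/D)$. They have norm at most $(K/L)\sqrt N$. By Theorem 4.1(a) and Proposition 4.2, they take at most $\exp(C_KNL^{-2/5})$ values.

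**The block $\operatorname{span}D$.** Apply Theorem 4.1(c) with $Y=\{J_ax\}_a$, so that $\Lambda(h)\cap Y^\perp=\Lambda(h,x)$. All the vectors $PJ_ax$ lie in a subspace $F$ spanned by at most $\Delta$ vectors of $LD^*$ of norm at most $N^{1/4}$. By Theorem 4.1(b) and Proposition 4.2 with $\delta=N^{-1/4}$, there are at most $\exp(C\Delta N^{9/10})$ such subspaces.

Fix $F$. Since $J_ax$ and all vectors of $D$ are integral, $PJ_ax\in D^*$. Thus $LPJ_ax$ belongs to the $1$-separated set $LD^*\cap F$ and has norm at most $LK^2\sqrt N$. Comparing volumes in $F$ leaves at most $(1+2LK^2\sqrt N)^\Delta$ possibilities for each $a$.

The logarithm of the number of choices in this block is therefore at most $C_KN^{9/10}\log N$. This is at most $C_KNL^{-2/5}$, because $L\le e\log^3N$. ∎

### 5.2 Summing over paths

*Proof of Theorem 3.2.* Fix levels $\ell_1,\dots,\ell_r$. By Proposition 5.1, given any history, $x_k$ is a candidate of level $\ell_k$ with probability at most $B_{\ell_k}\beta_k$. The probability of obtaining a solution with these levels is thus at most $\prod_kB_{\ell_k}\beta_k$.

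Suppose that some solution has these levels. At every step of level $\ell<\ell_*$, the potential $\Phi_{e^{\ell+2}}$ drops by more than $\Delta$. By Proposition 3.3, there are at most $N(\ell+2)/\Delta$ such steps. There are at most $N$ steps of level $\ell_*$, and $e^{-2\ell_*/5}\le1/\log N$. Consequently
$$\sum_{k=1}^r\log B_{\ell_k}\le C_KN\Big(\frac N\Delta\sum_{\ell\ge0}(\ell+2)e^{-2\ell/5}+\frac N{\log N}\Big)\le\frac{C_KN^2}{\log N}.$$
Summing over the at most $(\ell_*+1)^N$ level sequences changes only the constant. ∎

**Remark 5.2.** An error term $o(N^2)$ needs only the main theorem of [7], without Appendix A.2. That theorem gives $\sum_{x\in\Lambda}e^{-\pi t^2\|x\|^2}\le3/2$ for thin $\Lambda$ of rank at most $N$, where $t=10(\log N+2)$. Running the argument above with the single threshold $L=\log^2N$ then gives the error term $O_K(N^2\log\log N/\log N)$.

## 6 Applications

We first pass from integers to an arbitrary finite alphabet $\mathcal A\subset\mathbb C$. Fix $m\ge2$ and signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$, and write
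$$[z,z']=\sum_{j=1}^m\sigma_jz_j\overline{z'_j}.$$
Call $S\subseteq\mathcal A^m$ *null* if $[z-z',z-z']=0$ for all $z,z'\in S$.

**Proposition 6.1.** *Let $z_1,\dots,z_r$ be random vectors in $\mathcal A^m$, with $r\le m$. Suppose that, given any history, $z_k$ lies in any fixed null set with probability at most $\beta_k$. Then, for any functions $g_{k,i}$,*
$$\mathbb P\big([z_k,z_i]=g_{k,i}(z_1,\dots,z_{k-1})\text{ for all }i<k\big)\le\exp\Big(\frac{C_{\mathcal A}m^2}{\log m}\Big)\prod_k\beta_k .$$

*Proof.* We may assume that $\mathcal A$ contains a nonzero number. The additive group generated by $\mathcal A$ has a $\mathbb Z$-basis $\omega_1,\dots,\omega_d$. The group generated by the products $\omega_p\overline{\omega_q}$ has a $\mathbb Z$-basis $(\eta_a)$. Define integer matrices $T_a$ by $\omega_p\overline{\omega_q}=\sum_a(T_a)_{pq}\eta_a$.

Expanding each entry in the basis $(\omega_p)$ identifies $z\in\mathcal A^m$ with a vector $x\in\mathbb Z^{dm}$ with bounded entries. Then
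$$[z,z']=\sum_a\eta_a\,x^\top J_ax',\qquad J_a=\operatorname{diag}(\sigma)\otimes T_a .$$
The value of $[z,z']$ determines every $x^\top J_ax'$, and isotropic sets are null. Apply Theorem 3.2 with $N=dm$ and with $K$ depending only on $\mathcal A$. ∎

### 6.1 Hadamard matrices

**Theorem 6.2.** *Let $\mathcal A\subset\mathbb C$ be finite and $n\ge2$. At most $\exp(C_{\mathcal A}n^2/\log n)$ matrices in $\mathcal A^{n\times n}$ have any prescribed inner products between distinct columns. In particular,*
$$H(n)\le2^{Cn^2/\log n}.$$

*Proof.* Choose the columns independently and uniformly, and take all $\sigma_j=1$. A null set has at most one point, so Proposition 6.1 applies with $\beta_k=|\mathcal A|^{-n}$. Multiply the resulting probability by $|\mathcal A|^{n^2}$. ∎

**Remark 6.3.** The theorem covers weighing matrices, symmetric designs, and complex Hadamard matrices whose entries are roots of unity of a fixed order. The same proof bounds the number of strongly regular graphs on $n$ labelled vertices by $\exp(Cn^2/\log n)$. For such a graph, the inner product of adjacency columns $z_k$ and $z_i$ is $\lambda$ or $\mu$ according to the $k$-th entry of $z_i$. It is therefore a function of the history, and there are at most $n^2$ pairs $(\lambda,\mu)$.

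### 6.2 Normal matrices

**Theorem 6.4.** *Let $\xi$ be a complex random variable with finite support, and put $\beta=\sum_a\mathbb P(\xi=a)^2$. Let $M$ be an $n\times n$ matrix of independent copies of $\xi$, with $n\ge2$. For every fixed matrix $W$,*
$$\mathbb P(MM^*-M^*M=W)\le\beta^{\binom n2}\exp(C_\xi n^2/\log n).$$
*If $\xi$ is real, then*
$$\beta^{\binom n2}\le\mathbb P(M\text{ is normal})\le\beta^{\binom n2}\exp(C_\xi n^2/\log n).$$
*In particular, $\nu_n=2^{-(1/2+o(1))n^2}$.*

*Proof.* Let $z_k\in\mathbb C^{2n}$ consist of the $k$-th row of $M$ followed by the conjugate of the $k$-th column. Take $\sigma_j=1$ for $j\le n$ and $\sigma_j=-1$ for $j>n$. Then
$$[z_k,z_i]=(MM^*-M^*M)_{ki}.$$

Given $z_1,\dots,z_{k-1}$, the vector $z_k$ is determined by the unexposed entries
$$M_{kk},\qquad u=(M_{kj})_{j>k},\qquad v=(M_{jk})_{j>k}.$$
The vectors $u$ and $v$ are independent with a common law $p$, and $\sum_up(u)^2=\beta^{n-k}$.

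Consider two members of a null set that are both consistent with the history. The diagonal entry appears in the form once with each sign, so its contributions cancel. What remains is
$$\|u-u'\|^2=\|v-v'\|^2 .$$
Hence $u=u'$ if and only if $v=v'$. The pairs $(u,v)$ that occur thus form the graph of an injective partial map $\pi$. By the Cauchy–Schwarz inequality, their total probability is
$$\sum_up(u)\,p(\pi(u))\le\beta^{n-k}.$$
Proposition 6.1 with $\beta_k=\beta^{n-k}$ gives the upper bound.

Real symmetric matrices are normal, and $M$ is symmetric with probability $\beta^{\binom n2}$. This gives the lower bound. For uniform signs, $\beta=1/2$. ∎

Uniform signs can be identified with uniform elements of $\mathbb F_2$. In that case a separate argument, given in Appendix B, sharpens the error term.

**Proposition 6.5.** *For every $n$, we have $2^{-n^2/2+n/2}\le\nu_n\le2^{-n^2/2+7n}$.*

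## 7 Discussion and Future Work

**The order $n^2/\log n$ in Theorem 6.2 cannot be improved.** The following example shows this even when all the prescribed inner products are zero.

**Example.** Let $\mathcal A=\{0,\pm1\}$, and suppose that $k$ columns have been chosen. Their inner products with a vector of $\{0,1\}^n$ take at most $(n+1)^k$ joint values. Some value is therefore shared by at least $2^n/(n+1)^k$ vectors. Subtracting one of these vectors from each of them gives equally many vectors of $\mathcal A^n$ orthogonal to all $k$ columns.

So there are at least $2^{n/2}$ choices for the next column as long as $k\le n/(2\log_2(n+1))$. Padding with zero columns gives at least $2^{n^2/(4\log_2(n+1))}$ matrices. The number of matrices in $\{0,\pm1\}^{n\times n}$ with pairwise orthogonal columns is thus $\exp(\Theta(n^2/\log n))$.

We have not proved the expected bound $H(n)\le2^{O(n\log n)}$. Our argument never uses the fact that the early columns extend to a full orthogonal basis of sign vectors, and the example suggests that further progress must use it. For normal matrices, a natural next question is whether almost all normal sign matrices are symmetric.

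## A Proofs of the Lattice Results

### A.1 Proof of Theorem 4.1

**Part (a).** A rank-$k$ sublattice of $\Lambda/D$ has the form $E/D$ with $D\subseteq E\subseteq\Lambda$. By (1), the inequality $v_L(E)\le v_L(D)$ says that $\det(E/D)\ge L^k$.

**Part (b).** It suffices to check primitive sublattices. A primitive rank-$k$ sublattice of $D^*$ is $(D/E)^*$ for a primitive $E\subseteq D$ of corank $k$. The inequality $v_L(E)\le v_L(D)$ says that $\det(D/E)\le L^k$. Hence $\det\big(L(D/E)^*\big)\ge1$.

**Part (c).** Write $v=v_{eL}$, and let $D'$ maximize $v$ in $\Lambda\cap Y^\perp$. Then $D'$ is primitive in $\Lambda$, so $E=D\cap D'$ is primitive in $D$. The ranks of $E$ and $D+D'$ sum to those of $D$ and $D'$. Together with (2), this gives
$$v(D)-v(E)\le v(D+D')-v(D')\le\Phi_{eL}(\Lambda)-\Phi_{eL}(\Lambda\cap Y^\perp)\le\Delta .$$
Let $\Gamma=L(D/E)^*\subseteq LD^*$ and $k=\operatorname{rank}\Gamma$. By (1), the left side equals $k+\log\det\Gamma$, so
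$$k+\log\det\Gamma\le\Delta . \tag{3}$$
By part (b), $\Gamma$ is thin, and hence $k\le\Delta$.

Every $y\in Y$ is orthogonal to $E$. Therefore $Py\in\operatorname{span}D\cap E^\perp=\operatorname{span}\Gamma$. If $k=0$, we are done.

Otherwise take an LLL-reduced basis $b_1,\dots,b_k$ of $\Gamma$. Such a basis satisfies $\|b_i\|\le2^{(k-1)/2}\|b_k^*\|$ for all $i$ [8, Proposition 1.6]. Since $\Gamma$ is thin,
$$\|b_k^*\|=\frac{\det\Gamma}{\det(\mathbb Zb_1+\dots+\mathbb Zb_{k-1})}\le\det\Gamma .$$
By (3), $\|b_i\|\le e^k\det\Gamma\le e^\Delta$. ∎

### A.2 Proof of Proposition 4.2

For a lattice $\Lambda$ of rank $m$, let $V(\Lambda)$ be its Voronoi cell in $\operatorname{span}\Lambda$. This is a symmetric convex body of volume $\det\Lambda$. Let $\gamma_t$ be the Gaussian measure on that span with density $t^me^{-\pi t^2\|x\|^2}$, and put $G_t(\Lambda)=\gamma_t(V(\Lambda))$.

We use the following facts from [7, Sections 2–4]. They hold for every $t>0$.

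- **(R1)** $G_t(\Lambda)\sum_{x\in\Lambda}e^{-\pi t^2\|x\|^2}\le1$.
- **(R2)** If $E\subseteq\Lambda$ is primitive, then $G_t(\Lambda)\ge G_t(E)\,G_t(\Lambda/E)$.
- **(R3)** In the space of determinant-one lattices of full rank in $\mathbb R^m$, the function $G_t$ is continuous and the stable lattices form a compact set. Each boundary point $\Lambda$ of this set has a primitive sublattice $E$, with $0<\operatorname{rank}E<m$, such that $E$ and $\Lambda/E$ are stable.
- **(R4)** If $\Lambda$ is a local minimum of $G_t$ in that space, then $G_t(\Lambda)\ge\gamma_t(AV(\Lambda))$ for every $A\in SL_m(\mathbb R)$.
- **(R5)** Every lattice has a filtration by primitive sublattices whose successive quotients are stable lattices scaled by factors $a_1<a_2<\cdots$.

Fact (R4) combines two results. By [7, Theorem 3.1], the functions $A\mapsto\gamma_t(V(A\Lambda))$ and $A\mapsto\gamma_t(AV(\Lambda))$ on $SL_m(\mathbb R)$ have the same derivative at the identity. By a result of Bobkov [9], proved also in [7, Section 4], a critical point of the second function is a global maximum.

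We also use Pisier's theorem on regular ellipsoids [10], with exponent $1$. Write $\mathcal N(U,U')$ for the least number of translates of $U'$ that cover $U$. Every symmetric convex body $V\subset\mathbb R^m$ admits a centered ellipsoid $\mathcal E$ such that
$$\max\{\mathcal N(V,u\mathcal E),\ \mathcal N(\mathcal E,uV)\}\le e^{Cm/u}\qquad\text{for all }u\ge1. \tag{4}$$

**Step 1: convex bodies.** We claim that there are absolute constants $t_0\ge1$ and $C_0$ with the following property. If $V$ is a symmetric convex body of volume $1$ and $t\ge t_0$, then some $A\in SL_m(\mathbb R)$ satisfies
$$\gamma_t(AV)\ge\exp(-C_0m/\sqrt t). \tag{5}$$

Taking $u=1$ in (4) gives $\operatorname{vol}\mathcal E\ge e^{-Cm}$. Choose $A$ so that $A\mathcal E$ is a ball. Its radius is at least $c\sqrt m$. Put $u=c\sqrt t$, which is at least $1$ for a suitable $t_0$.

The centered ball $B$ of radius $\sqrt{m/t}$ lies in $u^{-1}A\mathcal E$. By (4), it is covered by at most $e^{Cm/u}$ translates of $AV$. By Anderson's inequality, each translate has measure at most $\gamma_t(AV)$. The second moment of $\gamma_t$ is $m/(2\pi t^2)$, so Markov's inequality gives $\gamma_t(B)\ge1-1/(2\pi t)$. Hence
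$$\gamma_t(AV)\ge\Big(1-\frac1{2\pi t}\Big)e^{-Cm/u},$$
which implies (5).

**Step 2: stable lattices.** Fix $t\ge t_0$. We show by induction on $m$ that every stable lattice of rank $m$ satisfies
$$G_t(\Lambda)\ge\exp(-C_0m/\sqrt t). \tag{6}$$
By (R3), it suffices to treat a minimizer of $G_t$ among stable lattices. If it is an interior point, as is always the case for $m=1$, then (R4) and (5) give (6). If it is a boundary point, apply (R2) and the induction hypothesis to the lattices $E$ and $\Lambda/E$ from (R3).

**Step 3: thin lattices.** If $\Lambda$ is thin, then $a_1\ge1$ in (R5), so all $a_i\ge1$. Scaling a lattice up does not decrease $G_t$. Repeated use of (R2) therefore extends (6) to thin lattices.

**Step 4: counting.** Suppose that a ball of radius $\delta\sqrt N$ meets $\Lambda$. Subtracting one of its lattice points maps all of them to lattice vectors of norm at most $2\delta\sqrt N$. By (R1) and (6), their number is at most
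$$\exp\big(4\pi t^2\delta^2N+C_0N/\sqrt t\big).$$
Taking $t=t_0\delta^{-4/5}$ completes the proof. ∎

## B A Sharper Error Term for Uniform Signs

We prove Proposition 6.5 by summing over similarity classes, in the manner of Feit and Fine [11]. The lower bound again comes from symmetric matrices.

**Reduction modulo 2.** Write $M=2B-\mathbf 1\mathbf 1^\top$ with $B\in\{0,1\}^{n\times n}$, and put $w=(B-B^\top)\mathbf 1$. If $M$ is normal, then
$$BB^\top-B^\top B=\tfrac12\big(w\mathbf 1^\top+\mathbf 1w^\top\big).$$
Modulo $2$, the right side is determined by $w$ modulo $4$. Hence $\nu_n\le4^n\max_W\mathbb P(BB^\top+B^\top B=W)$, where from now on all matrices are over $\mathbb F_2$.

**Character sums.** For a matrix $Y$, put $Z=Y+Y^\top$. The quadratic form $B\mapsto\operatorname{tr}\big(Y(BB^\top+B^\top B)\big)$ has polar form $\operatorname{tr}\big((ZB+BZ)B'^\top\big)$. Its radical is the centralizer of $Z$, whose dimension we denote by $\kappa(Z)$. The normalized character sum of this form thus has absolute value at most $2^{(\kappa(Z)-n^2)/2}$. Fourier inversion gives
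$$\mathbb P(BB^\top+B^\top B=W)\le2^{-n^2/2}\,\mathbb E\,2^{\kappa(Z)/2}, \tag{7}$$
where $Z$ is uniform on the $2^{n(n-1)/2}$ symmetric matrices with zero diagonal.

**Symmetric matrices in one similarity class.** Let $Z_0$ be in rational canonical form, with invariant factors of degrees $d_i$. Frobenius' formula gives $\kappa=\kappa(Z_0)=\sum_{i,j}\min(d_i,d_j)$. If $gZ_0g^{-1}$ is symmetric, then $S=g^\top g$ is symmetric and satisfies $SZ_0=Z_0^\top S$. We make three observations.

- The $(i,j)$ block of $S$ lies in a space of dimension $\min(d_i,d_j)$, and the blocks with $i\le j$ determine $S$. So there are at most $2^{(\kappa+n)/2}$ choices of $S$.
- Each $S$ comes from at most $2^{n(n+1)/2}$ invertible matrices $g$, since the $k$-th column of $g$ satisfies $k-1$ independent linear equations.
- Each conjugate of $Z_0$ comes from at least $2^{\kappa-n}$ matrices $g$. Indeed, the centralizer modulo its Jacobson radical is a product of matrix algebras $M_{m_i}(\mathbb F_{q_i})$ with $\sum_im_i\le n$. The proportion of units is therefore $\prod_i\prod_{j\le m_i}(1-q_i^{-j})\ge2^{-n}$.

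The class thus contains at most $2^{(n^2-\kappa)/2+2n}$ symmetric matrices.

**Conclusion.** A similarity class is specified by the degrees and coefficients of its invariant factors, so there are at most $4^n$ classes. It follows that
$$\mathbb E\,2^{\kappa(Z)/2}\le4^n\cdot2^{n^2/2+2n}\cdot2^{-n(n-1)/2}=2^{9n/2}.$$
Together with (7), this gives $\nu_n\le2^{-n^2/2+13n/2}$. ∎
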